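# Short hardness proofs for center curves and average curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Struijs (2018) states two hardness results for summarising a set of curves by a single curve. The minimum enclosing ball under the discrete or continuous Fréchet distance is NP-hard to approximate within a factor $2-\varepsilon$, and the average curve problem under the Dynamic Time Warping (DTW) distance or its square is NP-hard. Both are stated for curves in 1D. We prove them by two short reductions from Vertex Cover. The first handles the discrete, continuous and $k$-wise Fréchet distances together, and closes a gap in the original argument for the continuous distance. The second handles all fixed integer powers of the DTW distance together, by means of one inequality on total variation.

## 1 Introduction

A group of similar trajectories or time series is often replaced by one representative curve. A good representative keeps either the largest distance or the total distance to the group small. Finding it is the one-cluster case of $k$-center or $k$-median clustering, so its hardness carries over to those problems. In this paper, we look for the most direct explanation of this hardness.

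### 1.1 Problem definition

A *curve* is a sequence of vertices $\langle p_1,\dots,p_s\rangle$ joined by line segments. We write $xy$ for the concatenation of two sequences and $x^a$ for $a$ copies of $x$. All our curves lie in $\mathbb R$. The results follow in $\mathbb R^d$, because projecting a center onto the line containing the input increases no distance.

**Distances.** An *alignment* of a finite set $G$ of curves starts with a pointer on the first vertex of each curve. In each step, one or more pointers advance by one vertex, until all are on their last vertices. The *discrete Fréchet distance* $\mathrm d_{dF}(G)$ is the least $\delta$ such that some alignment keeps every two pointers within distance $\delta$. Viewing each curve as a map on $[0,1]$, the *continuous Fréchet distance* is

$$\mathrm d_F(G)=\inf_{(\varphi_g)}\ \max_{\tau\in[0,1]}\ \max_{g,g'\in G}\ |g(\varphi_g(\tau))-g'(\varphi_{g'}(\tau))|,$$

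where the $\varphi_g$ are increasing bijections of $[0,1]$. For $k$ curves these are the *$k$-wise* distances. For two curves they are the usual ones, and $\mathrm d_F(c,g)\le \mathrm d_{dF}(c,g)$ by linear interpolation of an alignment [6].

The distance $\mathrm{DTW}(c,g)$ is the minimum, over alignments of $c$ and $g$, of the sum of the distances of all matched pairs of vertices.

**Centers.** The *minimum enclosing ball* (MEB) problem asks for a curve $c$ minimising $\max_{g\in G}\mathrm d(c,g)$. We denote the optimal radius by $\rho_{dF}(G)$ or $\rho_F(G)$. The *average curve* problem asks for a curve $c$ minimising $\sum_{g\in G}\mathrm{DTW}(c,g)^q$. The cases $q=1$ and $q=2$ are *average-DTW* and *squared average-DTW*. In both problems, $c$ may have any number of vertices, at arbitrary real positions.

**Vertex Cover.** An instance $(H,t)$ consists of a graph $H$ on the nodes $1,\dots,n$ and an integer $1\le t<n$. It is a YES-instance if some set of at most $t$ nodes meets every edge. Equivalently, $H$ has an independent set of size $n-t$. This problem is NP-hard [7], and we use no other hardness result. We write edges as $uv$ with $u<v$.

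### 1.2 Related work

The reductions of Struijs [10] start from the binary shortest common supersequence problem, whose hardness is a theorem of Räihä and Ukkonen [9]. For the Fréchet distance, they encode letters by peaks separated by buffer gadgets, and try every possible number of occurrences of each letter. NP-hardness of the MEB problem also appears in Buchin et al. [2], and Buchin, Funk and Krivošija [4] adapt the gadgets to middle curves.

For DTW with squared distances between vertices, Bulteau, Froese and Niedermeier [5] prove hardness of averaging through a problem on circular strings. The simplest earlier proof we know for average-DTW is by Buchin, Driemel and Struijs [3]. It passes through a supersequence problem with prescribed letter counts, adds many copies of two reference curves, and counts "signal vertices" of the center and their groups. It also gives W[1]-hardness and covers other powers of the distance between vertices, neither of which we address.

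### 1.3 Results

In Section 2, we show that the MEB radius and the $k$-wise distance are NP-hard to approximate within $2-\varepsilon$, for both Fréchet distances (Theorem 3). In Section 3, we show that the average curve problem is NP-hard for every fixed integer $q\ge1$ (Theorem 7). Together these give all hardness theorems of [10], namely Theorems 3, 4, 6, 8, 10, 11, 20 and 28 there. We read its Theorem 8 as concerning the continuous distance, as the context indicates.

Each reduction maps a graph to a single instance, with one curve per edge and at most two further curves. There is no intermediate string problem and no duplication of input curves. Approximation, the continuous distance and the squared objective need no separate analysis.

### 1.4 Techniques

Our curves are combs whose teeth have different heights. A *ruler* curve marks out one position for each node. The curve of an edge has one tooth more than the ruler, and two of its teeth are low. The extra tooth lets it choose an endpoint of the edge.

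This way of encoding a choice comes from string problems and goes back to Maier [8]. The edge curves of Section 2 are modelled on the strings $(01)^{u-1}0(01)^{v-u}0(01)^{n-v}$ that Blin et al. [1] use for longest common subsequences. From [10] we take the use of an extra curve for counting, the midpoint curve of an alignment, and the repetition of vertices to force a DTW center to pass near them.

Two observations keep the proofs short. For the Fréchet distance, we can compare the input curves with each other and never examine a center. For DTW, a cheap center has small total variation, which limits the number of teeth it can have.

## 2 Hardness of enclosing balls under the Fréchet distance

For an integer $h\ne0$, the *spike* $[h]$ is the walk from $0$ to $h$ and back in unit steps, written without its initial $0$. For example, $[2]=\langle1,2,1,0\rangle$ and $[-1]=\langle-1,0\rangle$. For $h\in\{1,2,3\}$, define the *tooth* $T_h=[h][-1]$.

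Given $(H,t)$, let $G$ consist of a ruler $R$, a counter $K$, and a curve $E_{uv}$ for each edge $uv$:

$$
\begin{aligned}
R&=\langle0\rangle\,[-2]\,\big([2][-2]\big)^n,\\
K&=\langle0\rangle\,[-1]\;T_1^{\,n}\,\big(T_3\,T_1^{\,n}\big)^{n-t},\\
E_{uv}&=\langle0\rangle\,[-1]\;T_2^{\,u-1}\,T_1\,T_2^{\,v-u}\,T_1\,T_2^{\,n-v}.
\end{aligned}
$$

The curve $E_{uv}$ has $n+1$ teeth, and its copies of $T_1$ are teeth $u$ and $v+1$. The construction takes polynomial time.

**Lemma 1.** *If $(H,t)$ is a YES-instance, then $\mathrm d_{dF}(G)\le1$.*

*Proof.* Let $I$ be an independent set of size $n-t$. In each curve other than $R$, we declare some copies of $T_1$ *spare*, so that $n$ teeth remain.

- In $E_{uv}$, tooth $v+1$ is spare if $u\notin I$. Otherwise $v\notin I$, and tooth $u$ is spare. Among the remaining teeth, the only $T_1$ is at position $u$ or $v$, respectively, and this position is not in $I$.
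- In $K$, choose the spare teeth so that the positions of the copies of $T_3$ among the remaining teeth form the set $I$. The blocks $T_1^{\,n}$ are long enough for this.

Apart from spare teeth, every curve in $G$ has $2n+1$ spikes, alternately negative and positive. The negative spikes are $[-1]$ or $[-2]$. The $j$-th positive spike is $[2]$ or $[3]$ if $j\in I$, and $[1]$ or $[2]$ otherwise. So corresponding spikes differ in height by at most $1$.

We align the curves so that all pointers are at $0$ between spikes. A spare tooth stays within distance $1$ of $0$, so its pointer traverses it while the others wait. Corresponding spikes are traversed jointly: all pointers walk together to the tip of the shortest, those on longer spikes take one step out and back, and all return together. No two pointers are ever more than $1$ apart. □

**Lemma 2.** *If $\mathrm d_F(G)<2$, then $(H,t)$ is a YES-instance.*

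*Proof.* Parametrise the curves so that any two are less than $2$ apart at all times. Let $\tau_0<\dots<\tau_n$ be the times at which $R=-2$, and call $[\tau_{j-1},\tau_j]$ *round* $j$. Let $I\subseteq\{1,\dots,n\}$ be the set of rounds in which $K$ reaches $3$.

Whenever $K=3$ we have $R>1$, and the times with $R>1$ form one interval in each round. Between two visits to $3$, the counter visits $-1$, and then $R<1$. So its $n-t$ visits to $3$ lie in distinct rounds, and $|I|=n-t$.

Consider an edge $uv$, and number the negative spikes of $E_{uv}$ by $0,\dots,n+1$. The positive spike of tooth $i$ lies between negative spikes $i-1$ and $i$. At time $\tau_j$ we have $E_{uv}<0$, so $E_{uv}$ is in a negative spike, say number $f(j)$. In each round $R$ reaches $2$, and then $E_{uv}>0$. Hence $f$ is strictly increasing, which gives $f(j)\in\{j,j+1\}$.

- If $f(u)=u$, then $f(u-1)=u-1$. In round $u$, the only positive spike that $E_{uv}$ visits is that of tooth $u$.
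- If $f(u)=u+1$, then $f(v-1)=v$ and $f(v)=v+1$. In round $v$, the only positive spike that $E_{uv}$ visits is that of tooth $v+1$.

Thus $E_{uv}\le1$ throughout round $u$ or throughout round $v$, and $K<3$ in that round. So $I$ is independent. □

It remains to relate these distances to the radii. We have

$$\mathrm d_F(G)\ \le\ 2\rho_F(G)\ \le\ 2\rho_{dF}(G)\ \le\ \mathrm d_{dF}(G).$$

For the first inequality, fix the parametrisation of a center, match every input curve to it, and use the triangle inequality. The second follows from $\mathrm d_F\le\mathrm d_{dF}$. For the third, take an optimal alignment of $G$ and record at each step the midpoint of the two extreme pointers. The resulting curve is within discrete Fréchet distance $\mathrm d_{dF}(G)/2$ of every input curve.

By Lemmas 1 and 2, all four quantities in this chain are at most $1$ for a YES-instance and at least $2$ for a NO-instance. This proves our first theorem.

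**Theorem 3.** *For every $\varepsilon>0$, it is NP-hard to approximate the MEB radius or the $k$-wise distance of a set of curves within a factor $2-\varepsilon$. This holds for both the discrete and the continuous Fréchet distance, even for curves in 1D with vertices in $\{-2,\dots,3\}$.*

**Remark.** The construction in [10, Section 2.1] does not establish the continuous case. The strings $AAB$ and $ABB$ have no common supersequence of length $3$, so their instance with letter counts $(1,2)$ should have radius greater than $1$. Consider the curve $c=\langle0,-2,0,-2,0,2,0,2,0\rangle$, which encodes $AABB$. It is within discrete Fréchet distance $1$ of both string curves and of the counting curve $\langle-1,3,-1,3,-1\rangle$. The other counting curve, $\langle1,-3,1\rangle$, traces the same path as $\langle1,-1,-3,1\rangle$. These four vertices can be matched within distance $1$ to the parts $\langle0\rangle$, $\langle-2,0\rangle$, $\langle-2\rangle$, $\langle0,2,0,2,0\rangle$ of $c$. So the continuous radius is at most $1$. The discrete case in [10] is not affected by this example.

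## 3 Hardness of average curves under DTW

Fix an integer $q\ge1$. We now use a *low tooth* $L=\langle1,0\rangle$ of height $1$ and a *tall tooth* $T=\langle1,n,0\rangle$ of height $n$. The highest vertex of a tooth is its *peak*, and a vertex at $0$ is a *valley*.

Given $(H,t)$, let $X$ consist of a ruler $P$ and a curve $F_{uv}$ for each edge $uv$:

$$P=\langle0\rangle\,T^{\,n-1},\qquad F_{uv}=\langle0\rangle\,T^{\,u-1}\,L\,T^{\,v-u-1}\,L\,T^{\,n-v}.$$

The curve $F_{uv}$ has $n$ teeth, of which teeth $u$ and $v$ are low. Give the curves the *budgets* $b(P)=t$ and $b(F_{uv})=n+t-2$, and set

$$r=\sum_{x\in X}b(x)^q.$$

Let $\hat x$ be the curve $x$ with every vertex repeated $4nr$ times. The instance of the average curve problem is $\{\hat x\mid x\in X\}$ with threshold $r$. It can be built in polynomial time.

**Example.** For the path with edges $12$ and $23$ and $t=1$, the curves in $X$ are $\langle0\rangle TT$, $\langle0\rangle LLT$ and $\langle0\rangle TLL$. The cover $\{2\}$ corresponds to the center $\langle0\rangle TLT$, which meets their budgets $1$, $2$ and $2$.

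**Lemma 4.** *If $(H,t)$ is a YES-instance, then some curve $c$ satisfies $\sum_{x\in X}\mathrm{DTW}(c,\hat x)^q\le r$.*

*Proof.* Take a vertex cover $C$ of size exactly $t$, and let

$$c=\langle0\rangle\,Y_1\,T\,Y_2\,T\cdots T\,Y_n,$$

where $Y_j=L$ for $j\in C$ and $Y_j$ is empty otherwise.

We obtain each $x\in X$ by deleting vertices from $c$. This gives an alignment with $\hat x$: match every retained vertex to all of its copies, and every deleted vertex to the last copy of the preceding retained vertex. Deleting a low tooth then costs $1$. Deleting the peak of a tall tooth turns it into a low tooth and costs $n-1$.

For $P$, delete all $t$ low teeth. For $F_{uv}$, choose an endpoint $w\in C$ of $uv$ and delete all low teeth except $Y_w$. This leaves $n$ teeth, of which only tooth $w$ is low. Now delete the peak of the tooth numbered by the other endpoint. The costs are $t=b(P)$ and $(t-1)+(n-1)=b(F_{uv})$. □

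For the converse, define the *variation* of a curve by $\operatorname{var}\langle p_1,\dots,p_s\rangle=\sum_i|p_{i+1}-p_i|$. Repeating vertices preserves the variation, and deleting vertices cannot increase it. A tooth of height $h$ contributes $2h$, so

$$\operatorname{var}(\hat x)+2b(x)=2n(n-1)+2t\qquad\text{for every }x\in X.\tag{1}$$

**Lemma 5.** *Any two curves satisfy $\operatorname{var}(c)\le\operatorname{var}(g)+2\,\mathrm{DTW}(c,g)$.*

*Proof.* Let $(y_1,z_1),\dots,(y_s,z_s)$ be the matched pairs of an optimal alignment. The sequences $y$ and $z$ are $c$ and $g$ with some vertices repeated. Now sum the inequalities

$$|y_{i+1}-y_i|\le|z_{i+1}-z_i|+|y_i-z_i|+|y_{i+1}-z_{i+1}|.\qquad\square$$

**Lemma 6.** *If some curve $c$ satisfies $\sum_{x\in X}\mathrm{DTW}(c,\hat x)^q\le r$, then $(H,t)$ is a YES-instance.*

*Proof.* By the definition of $r$, at least one $x\in X$ has $\mathrm{DTW}(c,\hat x)\le b(x)$. Lemma 5 and (1) give

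$$\operatorname{var}(c)\le2n(n-1)+2t.\tag{2}$$

For each $x\in X$, fix an optimal alignment of $c$ and $\hat x$. It costs at most $r^{1/q}\le r$. The copies of a vertex $p$ of $x$ occur in at least $4nr$ matched pairs, so one of them is matched to a vertex of $c$ within distance $\frac1{4n}$. Choose such a vertex as the *image* of $p$. The images of the vertices of $x$ occur in weakly increasing order along $c$.

Removing the images of the $n-1$ peaks of $P$ cuts $c$ into *pieces* $1,\dots,n$, each containing the image of a valley of $P$. The removed vertices are close to $n$, so none is the image of a valley of any curve. We say that a tooth of an edge curve *lies in* a piece if the images of the valleys on both sides of its peak do. Let $h_j$ be the largest height of a tooth lying in piece $j$, or $0$ if there is none.

Then $c$ visits, in order and each to within $\frac1{4n}$, the $4n-1$ values

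$$0,h_1,0,\ n,\ 0,h_2,0,\ n,\ \dots,\ n,\ 0,h_n,0.$$

Here we use the same vertex three times when $h_j=0$. Therefore

$$\operatorname{var}(c)\ \ge\ 2n(n-1)+2\sum_jh_j-(4n-2)\cdot\frac2{4n}.$$

The subtracted term is less than $2$ and the $h_j$ are integers, so (2) implies $\sum_jh_j\le t<n$. Hence no tall tooth lies in a piece, and $C=\{j\mid h_j>0\}$ has at most $t$ elements.

Consider an edge $uv$. Number the valleys of $F_{uv}$ by $0,\dots,n$, and let $f(i)\in\{1,\dots,n\}$ be the piece containing the image of valley $i$. Take the least $j$ with $f(j)\le j$. It exists since $f(n)\le n$, and it is positive since $f(0)\ge1$. Then

$$j\le f(j-1)\le f(j)\le j,$$

so tooth $j$ lies in piece $j$, and $j\in C$. This tooth must be low, so $j\in\{u,v\}$. Thus $C$ is a vertex cover. □

Lemmas 4 and 6 prove our second theorem.

**Theorem 7.** *For every fixed integer $q\ge1$, minimising $\sum_{g\in G}\mathrm{DTW}(c,g)^q$ over all curves $c$ is NP-hard, even if the input curves lie in 1D and use only three distinct values. In particular, average-DTW and squared average-DTW are NP-hard.*

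## 4 Conclusions

Both hardness results follow from giving each edge of a graph a comb with one extra tooth. The factor $2$ in Theorem 3 is optimal for the MEB problem, since by the triangle inequality any input curve is a $2$-approximate center. Our reductions use one curve per edge, so they give no hardness in terms of the number of curves as a parameter. The DTW reduction also leaves open whether a comb construction can give a constant approximation gap.
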